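# The Width of Zero: Frequentist FCR Control for Empirical Bayes Intervals under the Mixed Prior Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the prior mixes a point mass at zero with a normal distribution, the Bayes confidence set for a selected mean is an interval, possibly together with the isolated point zero. That point adds coverage at no cost in length, but only if the null means are exactly zero. I determine how much length must be added to the sets of Zhao (2009) so that they control the false coverage rate (FCR) at every fixed vector of $p$ means. The answer is $(C+o(1))(\log p)^{-3/4}$ with an explicit $C$, and it is attained without knowledge of the hyper-parameters. The proof rests on an exact description of what the data reveal about the point mass. With the rest of the prior unrestricted, the point mass can be replaced undetectably by a narrow distribution if and only if, in the limit, that distribution has mean zero and variance at most an explicit multiple of $(\log p)^{-3/2}$.

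**AMS 2000 subject classifications:** 62C12, 62G15, 62J15.

## 1. Introduction

In microarray and similar studies, intervals are reported only for parameters with large estimates. Benjamini and Yekutieli (2005) introduced the FCR for this situation and controlled it at every parameter vector by widening the usual intervals. Empirical Bayes intervals are much shorter (Qiu and Hwang 2007, Zhao and Hwang 2012), but their guarantee is an average over a parametric prior.

Zhao (2009) studied the normal-mixture prior, which has an atom at zero. He observed that a set can gain coverage for free by including the point zero, and he designed a loss function that decides when to include it. His sets can depend heavily on this point. In the example of section 5, their limiting FCR is 4.8% with it and 35% without it. Moving every null mean by an undetectably small amount therefore destroys the guarantee.

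The natural remedy is to replace the point by a short interval. How short can it be, if the data alone must justify it? This is a question about how well a point mass can be told apart from a narrow spike.

Several authors have relaxed the parametric prior. Armstrong, Kolesár and Plagborg-Møller (2022) protect linear shrinkage intervals using moments of the prior. Woody, Padilla and Scott (2022) use an estimated prior to shorten selective frequentist intervals. Ignatiadis and Wager (2022) optimize over a confidence set of priors, a device that I borrow. Xie (2026) obtains logarithmic minimax rates for the conditional coverage of nonparametric empirical Bayes intervals. None of these results gives the cost of the isolated point.

The closest work concerns estimation of the null distribution. Suppose a fixed fraction of the effects is non-null. Cai and Jin (2010) found the rate $(\log p)^{-(\alpha+2)/2}$ for the null variance, provided the Fourier transform of every candidate non-null density decays with an exponent $\alpha>2$. Without smoothness, Kotekal and Gao (2024) obtained the worst-case rate $1/\log p$, which corresponds to a spike of width $(\log p)^{-1/2}$. Wang, Chai and Gao (2026) treat adaptive intervals for the null location. These are rates up to constants, for a Gaussian null.

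In this paper, the data come from the normal-mixture model, while the competing priors are unrestricted. I show that positivity of the competing prior alone sharpens the resolution to $(\log p)^{-3/4}$. I find the exact constant and every spike shape that can be hidden, and from these the exact cost of frequentist FCR control.

Several tools are borrowed. Hiding a change of the null inside the non-null component is the idea of Cai and Jin (2010). Hermite expansions and Mehler's formula appear in the work on Gaussian mixtures of Kim (2014), Polyanskiy and Wu (2021) and Jung and Gao (2026). Gauss quadrature is used for such mixtures by Wu and Verdú (2010) and Wu and Yang (2020). My minorants follow the classical Chebyshev–Markov–Stieltjes argument (Szegő 1975).

Section 2 gives the model and the question. Section 3 describes the spikes that can be hidden. Section 4 gives the lower bound on the added length and a procedure attaining it, and section 5 evaluates an example. All proofs are in the supplementary materials.

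## 2. Normal-Mixture Model and the Point Zero

### 2.1. Model Assumption

Given $\theta\in\mathbb R^p$, the observations $X_i\sim N(\theta_i,1)$ are independent. The selected set is $\mathcal R=\{i:|X_i|\ge T\}$, where $T$ may depend on the data, and $R=\#\mathcal R$. For jointly measurable sets $C_i=C_i(X)$, the frequentist FCR is
$$FCR_\theta=E_\theta\frac{\#\{i\in\mathcal R:\theta_i\notin C_i\}}{R\vee1}.$$

Write $P_G$ for the law under which the $\theta_i$ are i.i.d. from $G$, and $f_G$ for the resulting density of $X_i$. The normal-mixture prior is
$$G_0=\pi_0\delta_0+\pi_1N(0,\tau^2),\qquad 0<\pi_0=1-\pi_1<1,\quad \tau>0. \tag{1}$$
The hyper-parameters are fixed as $p\to\infty$. The symbols $P$, $E$ and $f$ without subscripts refer to $G_0$. Let $\gamma$ and $f_1$ be the densities of $N(0,\tau^2)$ and $N(0,1+\tau^2)$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $M=\tau^2/(1+\tau^2)$ and $L=\log p$, and fix the level $q\in(0,1)$.

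### 2.2. Empirical Bayes Interval

The posterior probability of zero decreases in $|X_i|$. Hence the sets (10) of Zhao (2009) have the form $CI_i=CI(X_i)$, where
$$CI(x)=\begin{cases}\hat J(x)\cup\{0\}&\text{if }|x|\le\hat c,\\ \hat J(x)\setminus\{0\}&\text{if }|x|>\hat c,\end{cases}\qquad \hat J(x)=(\hat Mx-\hat r,\ \hat Mx+\hat r), \tag{2}$$
and $\hat M=\hat\tau^2/(1+\hat\tau^2)$. Zhao uses moment estimators, takes $\hat r^2=\hat M(z_{q/2}^2-\log\hat M)$, and obtains $\hat c$ from his tuning parameter $k_2$. Estimates that fall out of range may be given arbitrary admissible values.

I only need constants $t\ge0$, $r>0$ and $c$ such that, for every $\epsilon>0$,
$$P\big(|T-t|+|\hat\tau-\tau|+|\hat r-r|+|\hat c-c|>\epsilon\big)=O(1/p). \tag{3}$$
Let $J(x)=(Mx-r,Mx+r)$, $\kappa=P(|X_1|\ge t)$ and $x_0=\max(t,r/M)$. In the limit, zero is an isolated point of a reported set when $x_0<|X_i|\le c$. Define
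$$w(x)=P(x_0<|Z|\le|x|),\qquad H(\theta)=P\big(|\theta+Z|\ge t,\ \theta\in J(\theta+Z)\big),$$
$$D=w(c),\qquad D_0=\frac{(1-q)\kappa-\int H\,dG_0}{\pi_0}. \tag{4}$$
Here $D$ is the null coverage that the isolated point supplies, and $D_0$ is the amount it must supply to reach level $q$. If $D>0$, the Bayes FCR of (2) tends to $q-\pi_0(D-D_0)/\kappa$. Without the isolated point it tends to $q+\pi_0D_0/\kappa$. The point is therefore needed when $D_0>0$, and this is the case I study.

**Proposition 2.1** *Let the selection use a fixed threshold, or the $K$ largest $|X_i|$ with $K/p\to\kappa\in(0,1]$, or the Benjamini–Hochberg procedure at a fixed level. Then Zhao's choices satisfy (3) with $r^2=M(z_{q/2}^2-\log M)$ and $\Phi(-c)=q\Phi(-t)$. If $c>x_0$, then*
$$D-D_0=\frac{\pi_1}{\pi_0}\Big\{q-2\Phi\Big(-\sqrt{z_{q/2}^2-\log M}\Big)\Big\}P(|X_1|\ge t\mid\theta_1\ne0)>0. \tag{5}$$

Thus the term $-\log M$ leaves some spare coverage.

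### 2.3. Repairs

A *repair* of (2) is a family of sets $C_i\supseteq CI_i$, $i\in\mathcal R$, with two properties:

1. $FCR_\theta\le q$ for every $p$ and every $\theta\in\mathbb R^p$.
2. With $P$-probability tending to one, $0\in C_i$ if and only if $0\in CI_i$, for all $i\in\mathcal R$.

The second property retains Zhao's decisions about zero. The sets may have any shape and may depend on all the data. With $|\cdot|$ denoting Lebesgue measure, the cost of a repair is its average added length,
$$\ell=\frac1{R\vee1}\sum_{i\in\mathcal R}|C_i\setminus CI_i|.$$

## 3. Width of the Spike

Define $\rho>0$ and $\lambda$ by
$$\cosh2\rho=\frac1M,\qquad\lambda=\frac{\tanh\rho}M, \tag{6}$$
and put
$$v_p=24\pi\,\frac{\pi_1\gamma(0)}{\pi_0}\Big(\frac{\rho}{\lambda\log p}\Big)^{3/2}. \tag{7}$$
For a prior $G$, let $G^{[p]}$ be the law of $\theta/\sqrt{v_p}$ when $\theta\sim G$. Let $TV_p(G)$ be the total variation distance between the laws of $(X_1,\dots,X_p)$ under $G$ and under $G_0$.

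**Theorem 3.1** *(a) Let $G_p$ be any priors with $\limsup TV_p(G_p)<1$. Then every vague limit point of $G_p^{[p]}$ equals $\pi_0S$, where $S$ is a probability distribution with mean zero and variance at most one.*

*(b) For every such $S$, there are priors $G_p$ with $TV_p(G_p)\to0$ and $G_p^{[p]}\to\pi_0S$ vaguely.*

At this scale, the data determine the mass and the mean of the spike and bound its variance. They place no other restriction on it. For example, a component $\pi_0N(0,s^2v_p)$ can be completed to a prior indistinguishable from (1) if and only if $s\le1$.

The exponent has a simple explanation. The data reveal the prior up to a frequency $\omega$ of order $\sqrt{\log p}$. Concealing a spike of variance $v$ below that frequency requires a change of order $v\omega^3$ in the surrounding density. This density cannot become negative, so $v\omega^3$ must stay bounded. The proof identifies $\omega^2=\lambda L/\rho$ through Mehler's formula, and the factor $24\pi$ through an extremal polynomial.

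## 4. Frequentist FCR Controlling Interval

### 4.1. Lower Bound

When $0<D_0<D$, define
$$\Gamma=\min_{0<b\le D-D_0}2\,E\left[\sqrt{\frac{(D_0+b-w(X_1))_+}{b}}\;I(|X_1|>x_0)\ \Big|\ |X_1|\ge t\right]. \tag{8}$$
The expression is positive and continuous in $b$, and it diverges as $b\downarrow0$. Hence $0<\Gamma<\infty$.

**Theorem 4.1** *Assume (3). If $0<D_0<D$, then every repair satisfies*
$$\liminf_{p\to\infty}E\ell/\sqrt{v_p}\ge\Gamma.$$
*If $0<D_0=D$, then every repair satisfies $E\ell/\sqrt{v_p}\to\infty$.*

Dropping the term $-\log M$ gives $D_0=D$. Zhao used that term to offset the estimation of the hyper-parameters. The theorem shows that without it, no repair of order $(\log p)^{-3/4}$ exists.

### 4.2. An Optimal Repair

For $A,B\in[-1,1]$ that are multiples of $1/p$, consider the candidates
$$C^{A,B}(x)=\begin{cases}CI(x)\cup\{\theta:\theta^2\le A+B\Phi(-|x|)\}&\text{if }|x|\le\hat c,\\ CI(x)&\text{if }|x|>\hat c.\end{cases} \tag{9}$$
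Holding all estimates at their observed values, put
$$H_{A,B}(\theta)=\int I\big(|x|\ge T,\ \theta\in C^{A,B}(x)\big)\varphi(x-\theta)\,dx.$$

I check these candidates against a confidence set for the empirical distribution of the means. Let $Q_n$ be the orthogonal polynomial of degree $2n$ for the weight $y^4e^{-y^2/2}$, normalized by $Q_n(0)=1$. For a trial value $\tau'$, let $\rho',\lambda'$ be given by (6), and let $n$ be the largest integer with $e^{2\rho'(4n+3)}\le pL^{-8}$. If $n\ge1$, set
$$m_j(\theta)=\theta^jQ_n(\sqrt{\lambda'}\theta)^2\exp\{-(\lambda'-\tau'^{-2})\theta^2/2\},\qquad j=0,1,2. \tag{10}$$
Formula (A.5) below gives a bounded function $u_j$ with $Eu_j(\theta+Z)=m_j(\theta)$ for all $\theta$. Let $\mathcal U$ contain $u_0$ and $u_2$ for each $\tau'\in(0,L]$ that is a multiple of $1/L$ and has $n\ge1$.

Let $\hat F$ be the empirical distribution function of the $X_i$, and let a bar denote a sample average. Define $\mathcal G$ to be the set of probability distributions $G$ such that
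$$\sup_x\Big|\hat F(x)-\int\Phi(x-\theta)\,dG\Big|\le p^{-1/3},\qquad \Big|\bar u-\int uf_G\Big|\le2\sqrt{\frac{L\,\overline{u^2}}p}+\frac{8L\|u\|_\infty}p\quad(u\in\mathcal U). \tag{11}$$
Call $(A,B)$ *certified* if
$$\inf_{G\in\mathcal G}\int H_{A,B}\,dG-p^{-1/3}\ge\Big(1-q+\frac{C_0}p\Big)\frac Rp, \tag{12}$$
where $C_0$ is an absolute constant fixed in the proof. The final sets are
$$C_i^{Final}=\begin{cases}C^{A,B}(X_i)&\text{for a certified pair with the smallest }\ell,\\ CI_i\cup[X_i-2\sqrt L,\ X_i+2\sqrt L]&\text{if no pair is certified.}\end{cases} \tag{13}$$
For the finitely many $p\le C_0/q$, use instead the union of $CI_i$ with the Bonferroni interval $X_i\pm z_{q/2p}$.

**Theorem 4.2** *For any threshold $T$ and any estimates in (2), the sets (13) satisfy $FCR_\theta\le q$ for all $p$ and all $\theta\in\mathbb R^p$. If (3) holds and $0<D_0<D$, they form a repair with*
$$E\ell=(\Gamma+o(1))\sqrt{v_p}.$$

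The procedure does not use the true $\pi_0$, $\tau$ or $t$. Formula (8) also describes an optimal shape. The point zero becomes an interval of radius $\sqrt{v_p(D_0+b-w(x))_+/b}$, which shrinks as the evidence against zero grows.

## 5. Numerical Illustration

Take $\pi_0=0.9$, $M=0.9$ and $q=0.05$, and select the top 10% of the observations, as in Zhao's simulations. Then
$$t\approx1.95,\quad x_0\approx2.09,\quad c\approx3.02,\quad D\approx0.0337,\quad D-D_0\approx0.00018.$$
The limiting Bayes FCR is 4.8% with the isolated point and 35% without it.

Formula (7) gives $\sqrt{v_p}\approx0.99(\log p)^{-3/4}$. This is 0.23 at $p=10^3$ and still 0.14 at $p=10^6$. Keeping only the null part of the expectation in (8) gives
$$\Gamma\ge\frac{4\pi_0D_0^{3/2}}{3\kappa\sqrt{D-D_0}}>5.$$
These numbers evaluate leading asymptotic terms and are not finite-sample bounds.

## 6. Discussion

The point zero costs nothing under the mixed prior. Once the FCR must hold at every parameter vector, it costs $(\Gamma+o(1))\sqrt{v_p}$ in average length. Zhao's length reduction can therefore be kept in the limit with a frequentist guarantee, but the limit is approached very slowly.

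The optimality is among repairs of (2). I have not determined the shortest valid sets when the main interval and the decisions about zero may also be redesigned. The procedure (13) is built to attain the constant, and its conservative tuning would need to be replaced at realistic $p$. Other slab distributions, a vanishing $\pi_1$ and unknown variances remain to be studied.

## Supplementary Materials

### A.1. Technical Lemmas

Below, $C$ denotes a constant that does not depend on $p$, $n$ or $N$. Let $h_k$ be the orthonormal Hermite functions, which satisfy $|h_k|\le1$. Put
$$V_N=\operatorname{span}(h_0,\dots,h_N)=\{F(y)e^{-y^2/2}:\deg F\le N\}.$$
Mehler's formula states that, for $s>0$,
$$K_s(y,y'):=\sum_{k\ge0}e^{-sk}h_k(y)h_k(y')=\frac{\exp\{-\frac12(y^2+y'^2)\coth s+yy'/\sinh s\}}{\sqrt{\pi(1-e^{-2s})}}. \tag{A.1}$$
I also write $K_s$ for the integral operator with this kernel. It maps $V_N$ into itself.

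By (A.1), $\sum_{k\le N}h_k(y)^2\le eK_{1/N}(y,y)\le C\sqrt N$. Together with $h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1}$, this gives
$$\|g^{(j)}\|_\infty\le CN^{j/2+1/4}\|g\|_2,\qquad g\in V_N,\quad 0\le j\le3. \tag{A.2}$$

**Lemma A.1** *Let $\mu=\frac12(1+M)\tanh\rho$. There are $c_1,c_2>0$, continuous in $\tau$, such that*
$$\gamma(\theta)\varphi(x-\theta)=c_1\sqrt{f_1(x)}\,K_\rho(\sqrt\lambda\theta,\sqrt\mu x),\qquad K_{2\rho}(\sqrt\mu x,\sqrt\mu x)=c_2f_1(x). \tag{A.3}$$
*Moreover, $\lambda>\tau^{-2}$.*

**Proof.** By (6), $\cosh^2\rho=(1+M)/(2M)$ and $\tanh^2\rho=(1-M)/(1+M)$. Hence
$$\lambda\coth\rho=1/M,\qquad\mu\coth\rho=(1+M)/2,\qquad\sqrt{\lambda\mu}=\sinh\rho.$$
So $K_\rho(\sqrt\lambda\theta,\sqrt\mu x)$ has exponent $-\theta^2/(2M)+x\theta-(1+M)x^2/4$. This is also the exponent of $\gamma(\theta)\varphi(x-\theta)/\sqrt{f_1(x)}$. The exponent of $K_{2\rho}(\sqrt\mu x,\sqrt\mu x)$ is $-\mu x^2\tanh\rho=-(1-M)x^2/2$, which is that of $f_1$. Finally, $\tanh\rho>1-M=M/\tau^2$. ∎

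**Lemma A.2** *Let $n\ge1$, $N=4n+3$ and $\Lambda_n=\int y^2Q_n^2e^{-y^2/2}dy$.*

*(a) $1-ny^2/5\le Q_n(y)\le1$ whenever $y^2\le5/n$.*

*(b) $\Lambda_n\sim24\pi(2N)^{-3/2}$.*

*(c) There is a positive measure $\nu$ of mass at most $CN^{5/2}$ such that*
$$\int g\,dy=\tfrac12\Lambda_ng''(0)+\int g\,d\nu\qquad\text{for all }g\in V_N.$$

**Proof.** The polynomial $Q_n(y)$ is proportional to the Laguerre polynomial $\mathcal L_n^{(3/2)}(y^2/2)$. Thus $Q_n=1-ny^2/5+O(y^4)$. Its $2n$ zeros $y_j$ are real, nonzero and symmetric, with $y_j^2\le CN$ (Szegő 1975, section 6.31). Writing $Q_n=\prod_{y_j>0}(1-y^2/y_j^2)$, where $\sum_{y_j>0}y_j^{-2}=n/5$, proves (a).

Let $\omega_j>0$ be the Gauss weights at the $y_j$ for the weight $y^4e^{-y^2/2}$. This rule is exact up to degree $4n-1$. A polynomial $F$ of degree at most $N$ equals its cubic Taylor polynomial plus $y^4$ times a polynomial of degree at most $4n-1$. Applying the rule to the latter and using symmetry gives
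$$\int Fe^{-y^2/2}dy=a_0F(0)+a_2F''(0)+\sum_jW_jF(y_j),\qquad W_j=\omega_j/y_j^4, \tag{A.4}$$
for some $a_0,a_2$. The choice $F=y^2Q_n^2$ gives $2a_2=\Lambda_n$. The choice $F=Q_n^2(1+2ny^2/5)$, for which $F''(0)=0$, gives $a_0>0$.

Applying (A.4) to squares shows that $\Lambda_n$ is the minimum of $\int F^2e^{-y^2/2}dy$ over $\deg F\le2n+1$ with $F(0)=0$ and $F'(0)=1$. Expand $F$ in the Hermite polynomials $He_k$. Only odd $k$ contribute to $F'(0)$, and $|He_{2j+1}'(0)|=(2j+1)!!$. Therefore
$$\frac{\sqrt{2\pi}}{\Lambda_n}=\sum_{j=0}^n(2j+1)\binom{2j}j4^{-j}\sim\frac{4n^{3/2}}{3\sqrt\pi},$$
which is (b).

If $g=Fe^{-y^2/2}$, then $F''(0)=g''(0)+g(0)$. So the identity in (c) holds with
$$\nu=(a_0+a_2)\delta_0+\sum_jW_je^{y_j^2/2}\delta_{y_j}.$$
Taking $F=1$ gives $a_0+\sum W_j=\sqrt{2\pi}$, so $\nu([-1,1])\le C$. A Gauss rule never overestimates an even moment, because its error is a positive multiple of an even-order derivative of the integrand at some point. Using $y_j^2\le CN$ and expanding the exponential,
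$$\sum_{|y_j|>1}W_je^{y_j^2/2}\le C\sum_j\omega_je^{(1-1/N)y_j^2/2}\le C\int y^4e^{-y^2/(2N)}dy\le CN^{5/2}.\qquad∎$$

**Lemma A.3** *In (10), let $\tau'=\tau'_p\ge\tau$ with $\tau'_p\to\tau$.*

*(a) $m_0\ge0$. For each fixed $y_0$ and large $p$, $1-o(1)\le m_0\le1$ uniformly on $|\theta|\le y_0\sqrt{v_p}$.*

*(b) $\int m_0\,dG_0\to\pi_0$, $\int m_1\,dG_0=0$, and $\int m_2\,dG_0\le(\pi_0+o(1))v_p$.*

*(c) There are functions $u_j$, depending only on $p$ and $\tau'$, with $Eu_j(\theta+Z)=m_j(\theta)$ for all $\theta$ and $\|u_j\|_\infty+\int u_j^2f\le CpL^{-8}$.*

**Proof.** In this proof, primes denote quantities computed at $\tau'$. The integer $N=4n+3$ satisfies $2\rho N\sim L$. Part (a) follows from Lemma A.2(a), $nv_p\to0$ and $\lambda'>\tau'^{-2}$.

Let $g_j=y^jQ_n^2e^{-y^2/2}\in V_N$. Then $\|g_2\|_1=\Lambda_n$, and
$$\|g_0\|_1\le2\sqrt{5/n}+n\Lambda_n/5=O(N^{-1/2}).$$
Since $\tau'\ge\tau$, for $j=0,2$ we have $\int m_j\gamma\le\gamma(0)\lambda'^{-(j+1)/2}\|g_j\|_1$. Now (b) follows from Lemma A.2(b), (7) and symmetry.

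By (A.2), $\|g_j\|_2^2\le\|g_j\|_\infty\|g_j\|_1\le CN^{1/4}\|g_j\|_2\|g_j\|_1$. Also $\|g_1\|_1\le\|g_0\|_1+\|g_2\|_1$. Hence $\|g_j\|_2\le C$ for $j=0,1,2$, and we can write
$$\gamma'(\theta)m_j(\theta)=\sum_{k\le N}a_{jk}h_k(\sqrt{\lambda'}\theta),\qquad\sum_ka_{jk}^2\le C.$$
Define
$$u_j(x)=\frac{\sqrt{\mu'}}{c_1'\sqrt{f_1'(x)}}\sum_{k\le N}e^{\rho'k}a_{jk}h_k(\sqrt{\mu'}x). \tag{A.5}$$
The first identity in (A.3) and orthonormality give $Eu_j(\theta+Z)=m_j(\theta)$. Since $f\le Cf_1'$, orthonormality also gives $\int u_j^2f\le Ce^{2\rho'N}$. By Cauchy–Schwarz and the second identity in (A.3),
$$u_j(x)^2\le C\Big(\sum_{k\le N}e^{4\rho'k}a_{jk}^2\Big)\frac{K_{2\rho'}(\sqrt{\mu'}x,\sqrt{\mu'}x)}{f_1'(x)}\le Ce^{4\rho'N}.$$
As $e^{2\rho'N}\le pL^{-8}$, this proves (c). ∎

**Lemma A.4** *Let $Y\sim S$ be bounded, with $EY=0$ and $EY^2<1$, and let $S_p$ be the law of $\sqrt{v_p}\,Y$. There are priors $G_p=G_p^0+G_p^1$, with both parts positive, such that:*

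- *$G_p^0$ has a density with respect to $S_p$ that tends uniformly to $\pi_0$;*
- *$G_p^1$ has a Lebesgue density bounded by $CL^{5/8}$;*
- *$TV_p(G_p)\to0$, $G_p\to G_0$ weakly, and $f_{G_p}\to f$ uniformly.*

**Proof.** Choose $\epsilon>0$ with $(1+\epsilon)^{3/2}EY^2<1$, and choose $N=4n+3$ with $2\rho N\sim(1+\epsilon)L$. Put
$$s=N^{-5/4},\qquad\alpha=\frac{\pi_0\lambda^{3/2}v_pEY^2}{\gamma(0)\Lambda_n}.$$
By (7) and Lemma A.2(b), $\alpha\to\pi_1(1+\epsilon)^{3/2}EY^2<\pi_1$.

Define $\beta\in V_N$ by requiring, for all $g\in V_N$,
$$\int g\beta\,dy=\frac{\pi_0\sqrt\lambda}{\gamma(0)}\Big\{Eg(\sqrt{\lambda v_p}\,Y)-g(0)-\tfrac12\lambda v_pEY^2\,(K_sg)''(0)\Big\}. \tag{A.6}$$
We have $\|g-K_sg\|_2\le sN\|g\|_2$ and $v_p\asymp N^{-3/2}$. By Taylor's theorem and (A.2), the right side of (A.6) is at most
$$C\big(v_p^{3/2}N^{7/4}+v_pN^{5/4}sN\big)\|g\|_2\le CN^{-1/2}\|g\|_2$$
in absolute value. Thus $\|\beta\|_2\le CN^{-1/2}$, and (A.2) gives $\|\beta\|_\infty\le CN^{-1/4}$.

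With $\nu$ from Lemma A.2(c), set
$$\tilde G(d\theta)=\pi_0\frac{\gamma(\theta)}{\gamma(0)}S_p(d\theta)+\gamma(\theta)\big\{\pi_1-\alpha K_s1-\beta+\alpha K_s\nu\big\}(\sqrt\lambda\theta)\,d\theta. \tag{A.7}$$
Integrating (A.1) gives $K_s1(y)=\{2/(1+e^{-2s})\}^{1/2}e^{-y^2\tanh(s)/2}\le e^s$. So $\pi_1-\alpha K_s1-\beta>0$ for large $p$, and $\tilde G$ is a positive measure.

The signed measure $(\tilde G-G_0)/\gamma$ is finite. Put
$$d_k=\int\frac{h_k(\sqrt\lambda\theta)}{\gamma(\theta)}\,(\tilde G-G_0)(d\theta).$$
For $g\in V_N$, Lemma A.2(c) applied to $K_sg$ gives
$$\int g\,(K_s\nu-K_s1)\,dy=-\tfrac12\Lambda_n(K_sg)''(0).$$
By the choice of $\alpha$ and (A.6), $d_k=0$ for $k\le N$. For $k>N$, we have $|d_k|\le CN^{5/2}$, because $|h_k|\le1$, $\nu(\mathbb R)\le CN^{5/2}$, $\|K_s1\|_1\le Cs^{-1/2}$ and $\beta\perp h_k$.

By (A.3),
$$f_{\tilde G}(x)-f(x)=c_1\sqrt{f_1(x)}\sum_{k>N}e^{-\rho k}d_kh_k(\sqrt\mu x).$$
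Since $f\ge\pi_1f_1$,
$$\int\frac{(f_{\tilde G}-f)^2}f\le CN^5e^{-2\rho N}=o(1/p).$$
In particular, $\tilde G(\mathbb R)=1+o(p^{-1/2})$. The prior $G_p=\tilde G/\tilde G(\mathbb R)$ therefore has $\chi^2(f_{G_p},f)=o(1/p)$, and $TV_p(G_p)\to0$. The densities $f_{G_p}$ converge to $f$ in $L^1$ and share a Lipschitz constant, so they converge uniformly. Characteristic functions then give $G_p\to G_0$ weakly.

Let $G_p^0$ and $G_p^1$ be the two terms of (A.7) after normalization. The claim about $G_p^0$ is immediate. By (A.1), the function $\alpha\gamma(\theta)K_s\nu(\sqrt\lambda\theta)$ is a positive mixture of normal densities with precision $\tau^{-2}+\lambda\coth s\le C/s$. Its mass is at most $\tilde G(\mathbb R)\le2$, so it is bounded by $Cs^{-1/2}\le CL^{5/8}$. The rest of the density is bounded by a constant. ∎

### A.2. Proofs of the Main Results

**Proof of Proposition 2.1.**

The moment estimators are continuous functions of the second and fourth sample moments near their true values. Chebyshev's inequality gives the bound in (3) for $\hat\pi_0$, $\hat\tau$ and $\hat r$. The Dvoretzky–Kiefer–Wolfowitz inequality gives it for $T$. For the Benjamini–Hochberg rule at level $q'$, the limit $t$ is the unique solution of $2\Phi(-t)/P(|X_1|\ge t)=q'$, since this ratio decreases strictly from one to zero.

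Let $\pi^0(x)$ be the posterior probability of zero. In terms of a cutoff $c'$, Zhao's rule takes the smallest $c'$ for which
$$E\Big[\frac1{R\vee1}\sum_{i\in\mathcal R}\pi^0(X_i)\{I(|X_i|>c')-q\}\Big]\le0,$$
with everything computed under the fitted prior. The left side is nonincreasing in $c'$. Along any deterministic sequence of hyper-parameters tending to $(\pi_0,\tau)$, we have $T\to t$ in probability. By the law of large numbers, the left side then tends to
$$\frac{\pi_0}\kappa\{P(|Z|>\max(c',t))-qP(|Z|\ge t)\}.$$
This limit changes sign strictly at $c$. Hence, for large $p$, the cutoff is within $\epsilon$ of $c$ on a fixed neighborhood of $(\pi_0,\tau)$. This proves (3).

If $c>x_0$, write $\kappa_1=P(|X_1|\ge t\mid\theta_1\ne0)$. Then
$$(1-q)\kappa=\pi_0P(t\le|Z|\le c)+\pi_1(1-q)\kappa_1,$$
$$\int H\,dG_0=\pi_0P(t\le|Z|<x_0)+\pi_1\{1-2\Phi(-r/\sqrt M)\}\kappa_1.$$
Subtracting gives (5). ∎

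**Proof of Theorem 3.1.**

(a) Let $\mathsf h^2=\int(\sqrt{f_{G_p}}-\sqrt f)^2$. Since $(1-\mathsf h^2/2)^p\ge1-TV_p(G_p)$, we have $\mathsf h^2=O(1/p)$. Write
$$f_{G_p}-f=(\sqrt{f_{G_p}}-\sqrt f)^2+2\sqrt f(\sqrt{f_{G_p}}-\sqrt f).$$
Lemma A.3(c), with $\tau'=\tau$, gives
$$\Big|\int m_j\,d(G_p-G_0)\Big|\le\mathsf h^2\|u_j\|_\infty+2\mathsf h\Big(\int u_j^2f\Big)^{1/2}=O(L^{-4})=o(v_p).$$

Rescale the positive measure $m_0\,dG_p$ by $\theta\mapsto\theta/\sqrt{v_p}$. By Lemma A.3(b), its mass tends to $\pi_0$, its first moment tends to zero, and its second moment is at most $\pi_0+o(1)$. These measures are therefore tight, with uniformly integrable first moments. Each of their limit points is thus $\pi_0S$ with $S$ as stated. By Lemma A.3(a), they have the same vague limit points as $G_p^{[p]}$.

(b) If $S$ has bounded support and variance below one, use Lemma A.4. The part $G_p^1$ gives mass $O(L^{5/8}\sqrt{v_p})=O(L^{-1/8})$ to any interval of length $O(\sqrt{v_p})$, so $G_p^{[p]}\to\pi_0S$ vaguely. A general $S$ is a weak limit of such distributions, obtained by truncating, centering and shrinking. A diagonal argument completes the proof. ∎

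The last two proofs use the following consequence of $x_0=\max(t,r/M)$.

($*$) *For each $\epsilon>0$ there is $\eta>0$ with this property. Suppose $T,\hat\tau,\hat r$ are within $\eta$ of their limits. If $T\le|x|<x_0-\epsilon$, then $[-\eta,\eta]\subset\hat J(x)$. If $|x|>x_0+\epsilon$, then $|x|\ge T$ and $[-\eta,\eta]\cap\hat J(x)=\emptyset$.*

**Proof of Theorem 4.1.**

Suppose $E\ell/\sqrt{v_p}\to\Gamma'<\infty$ along a subsequence, and work along that subsequence. It suffices to show that $D_0<D$ and $\Gamma'\ge\Gamma$.

Choose $\epsilon_p\to0$ and events $\Omega_p$, determined by $X$, with $P(\Omega_p)\to1$. We require that on $\Omega_p$ the decisions about zero are retained and $T,\hat\tau,\hat r,\hat c,R/p$ are within $\epsilon_p$ of their limits. Put $U_i=C_i\setminus\hat J(X_i)$ if $\Omega_p$ occurs and $i\in\mathcal R$, and $U_i=\emptyset$ otherwise. Then $p^{-1}\sum_i|U_i|\le(\kappa+\epsilon_p)\ell$. Define
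$$\psi_p(y)=E\Big[\frac1p\sum_i\frac{\varphi(X_i)}{f(X_i)}I\big(|X_i|>x_0,\ y\sqrt{v_p}\in U_i\big)\Big].$$
Because the decisions about zero are retained, $\psi_p(0)\le D+o(1)$.

*Step 1: length.* For $0\le a\le2\Phi(-x_0)$, let
$$\Psi(a)=P(|X_1|>x_0,\ w(X_1)\le a)/\kappa.$$
This function is continuous and strictly increasing. It is convex because $f/\varphi$ increases in $|x|$.

Fix $y$ and put $\zeta(x)=p^{-1}\sum_iP(y\sqrt{v_p}\in U_i\mid X_i=x)$. Then $\psi_p(y)=\int_{|x|>x_0}\zeta\varphi$, and the Neyman–Pearson lemma gives $\int_{|x|>x_0}\zeta f\ge\kappa\Psi(\psi_p(y))$. Integrating over $y$,
$$\limsup\int\Psi(\psi_p(y))\,dy\le\Gamma'. \tag{A.8}$$

*Step 2: coverage.* Take $S$ and $G_p$ as in Lemma A.4. Since $TV_p(G_p)\to0$, we have $P_{G_p}(\Omega_p)\to1$. Averaging $FCR_\theta\le q$ over $G_p$ then gives
$$\frac1p\sum_iP_{G_p}(\Omega_p,\ i\in\mathcal R,\ \theta_i\in C_i)\ge(1-q)\kappa-o(1).$$
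The events $\theta_i\in\hat J(X_i)$ contribute at most
$$P_{G_p}\big(|X_1|\ge t-\epsilon_p,\ |\theta_1-MX_1|\le r+C\epsilon_p(1+|X_1|)\big).$$
This tends to $\int H\,dG_0$, because the law of $(\theta_1,X_1)$ converges weakly and the limiting boundary has probability zero. By (4) and Bayes' formula,
$$E_{G_p}\Big[\frac1p\sum_i\int_{U_i}\frac{\varphi(X_i-\theta)}{f_{G_p}(X_i)}G_p(d\theta)\Big]\ge\pi_0D_0-o(1).$$

Each integral is a function of $X$ with values in $[0,1]$. We may therefore replace $E_{G_p}$ by $E$ at a cost of $o(1)$. Fix $\epsilon>0$. The terms with $|X_i|>1/\epsilon$ or $\big||X_i|-x_0\big|\le\epsilon$ contribute $O(\epsilon)$. On the remaining terms $f_{G_p}/f\to1$ uniformly, and the two parts of $G_p$ contribute as follows.

- The part $G_p^1$ contributes at most $C_\epsilon L^{5/8}E\ell=O(L^{-1/8})$.
- By ($*$), for large $p$ the part $G_p^0$ contributes nothing when $|X_i|<x_0-\epsilon$. Its other terms contribute at most $(\pi_0+o(1))\int\psi_p\,dS$.

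Letting $\epsilon\downarrow0$, we obtain
$$\liminf\int\psi_p\,dS\ge D_0 \tag{A.9}$$
for every $S$ with bounded support, mean zero and variance below one.

*Step 3: separation.* Along a further subsequence, $\{\psi_p(y)+\psi_p(-y)\}/2$ has an even weak-$*$ limit $\psi\ge0$ in $L^\infty$. Convexity of $\Psi$, weak lower semicontinuity and (A.8) give $\int\Psi(\psi)\le\Gamma'$. Set $\psi(0)=D$.

Consider the points $(\int y^2dS,\int\psi\,dS)$, where $S$ ranges over mixtures of $\delta_0$ and symmetric densities with bounded support. They form a convex set. By (A.9) and $\psi_p(0)\le D+o(1)$, this set misses the open quadrant $(-\infty,1)\times(-\infty,D_0)$. Hence there are $b,b'\ge0$, not both zero, such that
$$b\int y^2dS+b'\int\psi\,dS\ge b+b'D_0$$
for all these $S$. Taking $S=\delta_0$ shows $b'>0$. Normalize $b'=1$, so that $b\le D-D_0$. Taking densities shows
$$\psi(y)\ge(D_0+b-by^2)_+\quad\text{for almost every }y.$$
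If $b=0$, then $\int\Psi(\psi)=\infty$, a contradiction. So $0<b\le D-D_0$, and by Fubini's theorem
$$\Gamma'\ge\int\Psi\big((D_0+b-by^2)_+\big)dy=\frac2\kappa E\Big[\sqrt{\frac{(D_0+b-w(X_1))_+}b}\,I(|X_1|>x_0)\Big]\ge\Gamma.\qquad∎$$

**Proof of Theorem 4.2.**

*Step 1: FCR control.* The infimum in (12) is that of a Borel function over a Borel constraint set, so it is universally measurable. Fix $\theta\in\mathbb R^p$ and let $G_\theta=p^{-1}\sum_i\delta_{\theta_i}$. I use three events.

First, consider the planar sets $\{(\vartheta,x):|x|\ge T,\ \vartheta\in C^{A,B}(x)\}$ as $T,\hat M,\hat r,\hat c,A,B$ range over all values, together with the half-planes $\{x\le x'\}$. Each is a fixed Boolean combination of inequalities that are linear in $1,\vartheta,\vartheta^2,x,|x|,\Phi(-|x|)$. They therefore form a Vapnik–Chervonenkis class. The Vapnik–Chervonenkis inequality applies, since its symmetrization proof requires only independence. Outside an event of probability $C/p$, the empirical frequency of every such set among the points $(\theta_i,X_i)$ is within $p^{-1/3}$ of its expectation.

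Second, fix $u\in\mathcal U$ and put $V=\int u^2f_{G_\theta}$. Apply Bernstein's inequality to $u(X_i)$, and the sub-Gaussian lower-tail bound for nonnegative variables to $u(X_i)^2$. With probability at least $1-3p^{-2}$,
$$\Big|\bar u-\int uf_{G_\theta}\Big|\le2\sqrt{\frac{VL}p}+\frac{8L\|u\|_\infty}{3p},\qquad V\le\overline{u^2}+2\|u\|_\infty\sqrt{\frac{VL}p}.$$
The second inequality yields $\sqrt V\le(\overline{u^2})^{1/2}+2\|u\|_\infty\sqrt{L/p}$. Substituting this into the first gives the constraint for $u$ in (11). There are at most $2L^2$ functions in $\mathcal U$.

Third, $\max_i|X_i-\theta_i|\le2\sqrt L$ with probability at least $1-1/p$.

All three events hold with probability at least $1-C_0/p$, for an absolute constant $C_0\ge1$. This is the constant in (12). On their intersection $G_\theta\in\mathcal G$, so every certified pair covers at least $(1-q+C_0/p)R$ of the selected means. The second line of (13) covers all of them. Hence $FCR_\theta\le q$ for $p>C_0/q$. For smaller $p$, Bonferroni's inequality applies.

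*Step 2: the priors in $\mathcal G$ have a narrow spike.* Now let the data follow (1). Take the smallest grid value $\tau'\ge\tau$ and its functions $m_0,m_2,u_0,u_2$. The inequalities of Step 1 also hold for i.i.d. data, so $G_0\in\mathcal G$ with probability $1-O(1/p)$. By Markov's inequality, $\overline{u_j^2}\le L^2\int u_j^2f$ for $j=0,2$ with probability at least $1-2L^{-2}$. On these events, (11) and Lemma A.3(c) give
$$\sup_{G\in\mathcal G}\Big|\int m_j\,d(G-G_0)\Big|\le CL^{-5/2}=o(v_p),\qquad j=0,2.$$
For fixed $a,b>0$ and large $p$, Lemma A.3(a) gives $(a-b\theta^2/v_p)_+\ge am_0(\theta)-bm_2(\theta)/v_p$ for all $\theta$. By Lemma A.3(b),
$$\inf_{G\in\mathcal G}\int(a-b\theta^2/v_p)_+\,dG\ge\pi_0(a-b)-o(1). \tag{A.10}$$

On the same events, every $G\in\mathcal G$ has a marginal distribution function within $2p^{-1/3}$ of that of $G_0$. Any sequence of priors with this property converges weakly to $G_0$, by characteristic functions. Since $H$ is bounded and continuous,
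$$\sup_{G\in\mathcal G}\Big|\int H\,d(G-G_0)\Big|\le o(1). \tag{A.11}$$
The $o(1)$ terms in (A.10) and (A.11) are deterministic.

*Step 3: a short candidate is certified.* Fix $a,b>0$ with $D_0+b<a<D$, and fix a small $\epsilon>0$. Let $A$ and $B$ be $v_p\{a-2\Phi(-x_0)\}/b$ and $2v_p/b$, rounded up to the grid. For $|x|>x_0$, the quantity $A+B\Phi(-|x|)$ exceeds $v_p\{a-w(x)\}/b$ by between $0$ and $2/p$.

Intersect the events of Step 2 with the event that $|R/p-\kappa|\le\epsilon$ and that $T,\hat\tau,\hat r,\hat c$ lie in a sufficiently small fixed neighborhood of their limits. By (3), the resulting event $\Omega$ has probability $1-O(L^{-2})$. Since $0<a<D$, we may choose the neighborhood so that ($*$) holds, $\hat r/\hat M<\hat c$, and $w(x)\le a$ implies $|x|\le\hat c$. In particular, $CI(x)\supseteq\hat J(x)$ for all $x$.

We may also require that the coverage supplied by $\hat J$ is at least $H(\theta)-\epsilon$ for all $\theta$. Indeed, this coverage is jointly continuous in $\theta$ and the parameters, and it vanishes as $|\theta|\to\infty$, locally uniformly in $M<1$.

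Now let $b\theta^2\le av_p$ and let $p$ be large. By ($*$), each $x$ with $|x|>x_0+\epsilon$ and $w(x)\le a-b\theta^2/v_p$ is selected and has $\theta\in C^{A,B}(x)\setminus\hat J(x)$. Under $N(\theta,1)$, these $x$ have probability at least $a-b\theta^2/v_p-\epsilon$. Consequently, on $\Omega$,
$$H_{A,B}(\theta)\ge H(\theta)+(a-b\theta^2/v_p)_+-2\epsilon\qquad\text{for all }\theta.$$
By (4), (A.10) and (A.11),
$$\inf_{G\in\mathcal G}\int H_{A,B}\,dG\ge(1-q)\kappa+\pi_0(a-b-D_0)-2\epsilon-o(1).$$
If $3\epsilon<\pi_0(a-b-D_0)$, then $(A,B)$ is certified on $\Omega$ for large $p$. Every candidate (9) retains the decisions about zero, so (13) is a repair.

*Step 4: length.* By ($*$), this candidate adds no length at a selected $x$ with $|x|<x_0-\epsilon$. The chosen pair is at least as short, so on $\Omega$,
$$\frac{\ell}{\sqrt{v_p}}\le\frac1{(\kappa-\epsilon)p}\sum_i\Big\{2\sqrt{\frac{(a-w(X_i))_+}b}\,I(|X_i|>x_0)+C\,I\big(\big||X_i|-x_0\big|\le\epsilon\big)\Big\}+o(1),$$
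where $C$ does not depend on $\epsilon$. Off $\Omega$ we have $\ell\le4\sqrt L$, which contributes $O(L^{-3/2})=o(\sqrt{v_p})$ to $E\ell$.

Take expectations, let $p\to\infty$, and let $\epsilon\downarrow0$. Then let $(a,b)$ tend to $(D_0+b^*,b^*)$, where $b^*$ attains the minimum in (8). This gives $\limsup E\ell/\sqrt{v_p}\le\Gamma$. Theorem 4.1 gives the matching lower bound. ∎
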